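# Over-Refinement and Stabilization in Mesh-Based Penalized Regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** A mesh-based solution (MBS) replaces a penalized regression problem by a finite-difference problem on a mesh. We ask whether that mesh can be too fine. For scattered data and $L^1$ penalties on a hierarchical collection of partial derivatives, refinement is harmless exactly when $(1,\dots,1)$ lies coordinatewise below a point in the convex hull of the penalized multi-indices. For some natural penalties, every mesh is either too coarse or too fine. With first derivatives and pairwise mixed derivatives in three variables, the best mesh gives the rate $n^{-1/2}$, while the minimax rate is $n^{-4/7}$. One modification repairs all of these penalties: adding a small multiple of the Hardy–Krause variation gives the minimax rate on every sufficiently fine mesh. The rates, and the weight of the added term, are sharp up to logarithmic factors.

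## 1 Introduction

Suppose we record a response $y_i$ and covariates $x_i\in[0,1]^p$ for $i=1,\dots,n$, with
$$y_i=f^*(x_i)+w_i .$$
Penalized regression estimates $f^*$ by minimizing
$$\frac1n\sum_{i=1}^n\big(y_i-f(x_i)\big)^2+\lambda P(f),\qquad P(f)=\sum_{r\in R}\int|\partial^rf|,\tag{1}$$
where $R$ is a finite collection of multi-indices. Ortiz and Simon (2021) make (1) computable by optimizing over values on a mesh. Differences replace derivatives, and interpolation supplies the fit at each $x_i$.

In their method, MBS, the mesh is chosen separately from the data and the collection $R$ is left to the user. Their theory asks only that the mesh be fine enough. *For which $R$ can a mesh be too fine, and is there always a mesh that is neither too coarse nor too fine?*

To see the difficulty, penalize the interactions of order at most $q$:
$$R_q=\{r\in\{0,1\}^p:\ 1\le r_1+\dots+r_p\le q\}.$$
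The bivariate simulations of Ortiz and Simon use $p=q=2$. Take a piecewise constant fit with $M$ bins per axis. A step in the middle of a bin leaves squared error of order $1/M$. On the other hand, the indicator of one cell has penalty of order $M^{q-p}$, and a slab of width $t$ holds about $nt$ design points. When $t\ll M^{p-q}/n$, it is cheaper to fit those points by spikes than to fit the slab. The two errors cannot both be smaller in order than $n^{-1/(p-q+1)}$.

The general answer depends on
$$S(z)=\max_{r\in R}\langle r,z\rangle,\qquad s=\min\Big\{S(z):z\ge0,\ \sum_jz_j=1\Big\},\qquad \epsilon_n=n^{-\min\{s,\ 2s/(2s+1)\}}.$$
By the minimax theorem, $s$ is the largest number such that $(s,\dots,s)$ lies coordinatewise below a point in the convex hull of $R$. Up to logarithms, $\epsilon_n$ is the minimax rate, and we prove the following.

1. Unlimited refinement preserves the rate $\epsilon_n$ if and only if $s\ge1$.
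2. For $R_q$ with $2\le q\le p-1$, no mesh attains $\epsilon_n$. More generally, we characterize the permutation-invariant collections that admit an optimal mesh.
3. Adding the Hardy–Krause variation with relative weight $1/(n\epsilon_n)$ gives the rate $\epsilon_n$ on all sufficiently fine meshes. When $s<1$, no polynomially smaller weight does so.

Section 2 defines the estimators and Section 3 compares them with earlier work. Section 4 states the results. Proofs are in the supplement.

## 2 Stabilized MBS Optimization

Let $D=\prod_j\{0,1/m_j,\dots,1\}$ and $m=(m_1,\dots,m_p)$. For a vector $\mu$, write $N(\mu)=\prod_j\mu_j$ and $\mu^r=\prod_j\mu_j^{r_j}$. Inequalities between vectors are coordinatewise, and $\mathbf 1=(1,\dots,1)$.

### 2.1 Choosing $P_D$:

We assume that $R$ is nonempty, excludes $0$, and is *hierarchical*. This means that for each $r\in R$ and each nonempty set $\mathcal A$ of coordinates, some $r'\in R$ vanishes outside $\mathcal A$ and has $r'_j\ge r_j$ on $\mathcal A$. Examples are $R_q$, all partials of a given total order, and one pure partial of any order in each variable. Let $\rho$ be the largest entry of any $r\in R$.

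For $u:D\to\mathbb R$, let $\Delta_ju(d)=m_j\{u(d+e_j/m_j)-u(d)\}$ and $\Delta^r=\prod_j\Delta_j^{r_j}$. Put $\|u\|_1=N(m)^{-1}\sum_d|u(d)|$, summing over the nodes where the argument is defined. Then set
$$P_D(u)=\sum_{r\in R}\|\Delta^ru\|_1,\qquad V_D(u)=\sum_{r\in R_p}\|\Delta^ru\|_1 .$$
The first is the MBS penalty. The second is a discrete, unanchored Hardy–Krause variation.

### 2.2 Choosing $\Omega$:

Fix an order $k\ge\rho-1$ and put $\bar k=\max(k,1)$. Throughout, each $m_j$ is a multiple of $\bar k$ and is at least $4(k+2)^3$.

For $k=0$, $\Omega u(x)$ is the value of $u$ at the node nearest to $x$. For $k\ge1$, we group the bins on each axis into blocks of $k$ and use tensor-product Lagrange interpolation on each product of blocks. This is the tensor product of the univariate moving local polynomial of Ortiz and Simon. Their multivariate rule uses total degree instead; the two agree for $k=0$.

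The closed boxes on which $\Omega u$ is given by one polynomial are called *pieces*. They have sides of order $1/m_j$. On a piece, $\Omega u$ interpolates the nodal values in that piece and combines them with bounded weights. Equivalence of norms on polynomials therefore gives
$$\|u\|_1\le C\int|\Omega u|.\tag{2}$$
Also, $\Omega$ reproduces almost everywhere every tensor-product spline of degree $k$ with simple knots at piece boundaries.

### 2.3 Writing the Stabilized MBS Problem:

For $\omega\ge0$ and $\lambda>0$, let $P_{D,\omega}=P_D+\omega V_D$ and
$$\hat u\in\operatorname{argmin}_u\ \frac1n\sum_{i=1}^n\big(y_i-\Omega u(x_i)\big)^2+\lambda P_{D,\omega}(u),\qquad\hat f=\Omega\hat u .\tag{3}$$
Ordinary MBS is the case $\omega=0$. *Stabilized MBS* is the case
$$\omega=\omega_n:=1/(n\epsilon_n).$$
Both are generalized lasso problems with sparse matrices. Minimizers exist, and our results hold for any measurable choice among them.

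## 3 Comparisons to Other Multivariate Methods

When the data fill a lattice, there is no mesh to choose. Hütter and Rigollet (2016) and Sadhanala et al. (2016) settle total variation denoising in that setting. Sadhanala et al. (2021) obtain the two exponents in $\epsilon_n$ for pure differences of a common order, and leave mixed differences and scattered data to future work. In white noise, del Álamo et al. (2021) obtain the corresponding rate for bounded functions of bounded variation.

For scattered data, Hu et al. (2022) point out that spikes make (1) degenerate for total variation when $p\ge2$. They recover the rate $n^{-1/p}$, up to logarithms, using graphs built from the design. Hu (2023) pursues higher orders using Delaunay triangulations.

Penalties of Hardy–Krause type are studied by Fang et al. (2021), Ortelli and van de Geer (2021), and Ki et al. (2021). These control a derivative involving every variable, or force the high-order interactions to vanish. The collection $R_q$ instead leaves them unpenalized.

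The closest precedent for over-refinement is in semi-supervised learning, where too many unlabeled vertices produce spikes (Nadler et al., 2009). Calder et al. (2020) consider noiseless labels on a random geometric graph with length scale $\varepsilon$. They show that Laplacian learning degenerates when the labeled fraction is much smaller than $\varepsilon^2$, and is consistent when it is much larger. For first-order energies with exponent $\ell>1$, they prove degeneration below $\varepsilon^\ell$. Known remedies reweight the graph near the labels (Calder and Slepčev, 2020) or raise the order of the penalty (Zhou and Belkin, 2011).

Thus the spike mechanism and the use of extra derivatives against it are known. Our contributions are the cost of spikes for a general collection $R$, the nonexistence of optimal meshes, and a single added term that restores optimality over the original class.

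The proofs use hyperbolic multiscale expansions, as in Neumann (2000), and the convex localization argument of Bühlmann and van de Geer (2011). The one-sided averages in Section 6.2 are a discrete relative of the integral representations of Besov et al. (1978).

## 4 Refinement Theory

The $x_i$ are iid from a law $Q$ whose density is bounded above and away from zero. The errors are iid, independent of the design, and satisfy
$$\mathbb Ee^{\theta w_i}\le e^{\theta^2/2}\quad\text{for all }\theta\in\mathbb R.\tag{4}$$
Let $\mathcal F$ consist of the functions $f:[0,1]^p\to[-1,1]$ that are $L^2$ limits of smooth functions $g$ with $|g|\le1$ and $P(g)\le1$. This allows jumps and kinks.

We write $\|\cdot\|_n$ and $\langle\cdot,\cdot\rangle_n$ for the empirical norm and inner product, and put
$$\mathcal L(g,f)=\int\min\{(g-f)^2,1\}.$$
Within a factor of 9, this is the integrated squared error of $g$ clipped to $[-2,2]$. The *risk* of an estimator is the supremum of $\mathbb E\mathcal L$ over $f^*\in\mathcal F$ and error laws satisfying (4).

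Let $L=\log n$. Constants $c,C,n_0$ depend only on $p$, $R$, $k$ and the density bounds, and never on the mesh. We assume $n\ge n_0$.

For a vector of resolutions $\mu\ge\mathbf 1$, let
$$W(\mu)=\max_{r\in R}\mu^r,\qquad b(\mu)=\min\Big\{\frac1{W(\mu)},\frac{N(\mu)}{W(\mu)^2}\Big\}.$$
A bump of height one with sides $1/\mu_j$ has penalty of order $W(\mu)/N(\mu)$. The costs of a coarse mesh and of a fine mesh are, respectively,
$$B(m)=\max\{b(\mu):\mathbf 1\le\mu\le m,\ \mu_j=m_j\text{ for some }j\},\qquad \tau(m)=\max_{\mathbf 1\le\mu\le m}\frac{N(\mu)}{nW(\mu)} .$$
Finally, let $\tau_\omega=\min\{1,\ \tau(m),\ 1/(n\omega)\}$, with $1/0=\infty$.

**Lemma 4.1** *(Noise Inequality).* Let $\xi_1,\dots,\xi_n$ be iid, independent of the design, and satisfy (4). There is a random variable $Z\ge0$ with $(\mathbb EZ^L)^{1/L}\le CL^{p+2}$ such that, for all $v:D\to\mathbb R$,
$$|\langle\xi,\Omega v\rangle_n|\le Z\Big[\sqrt{\epsilon_n}\,\|v\|_1+\epsilon_nP_D(v)+\min\{\tau(m)P_D(v),\ V_D(v)/n\}\Big].$$

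*Proof.* See Section 6.2.

**Lemma 4.2** *(Approximation).* For every $f\in\mathcal F$ there is $u^*:D\to\mathbb R$ with
$$\max_D|u^*|+P_D(u^*)+\omega_nV_D(u^*)\le CL^p,\qquad\int(\Omega u^*-f)^2\le CL^{2p}\{\epsilon_n+B(m)\}.$$

*Proof.* See Section 6.3.

Members of $\mathcal F$ can have infinite Hardy–Krause variation. Lemma 4.2 says that they still have good approximations on which the added term is affordable.

**Theorem 4.3** *(Rate of Convergence).* Let $0\le\omega\le\omega_n$ and
$$\mathcal R=\epsilon_n+B(m)+\tau_\omega .$$

(a) If $\lambda=L^{p+3}(\epsilon_n+\tau_\omega)$, then for every $f^*\in\mathcal F$,
$$\mathbb E\big[\mathcal L(\hat f,f^*)+\|\hat f-f^*\|_n^2\big]\le CL^{2p+6}\,\mathcal R .$$

(b) However $\lambda>0$ is chosen from the data, the risk of $\hat f$ is at least $c\mathcal R$. Every estimator has risk at least $c\epsilon_n$.

(c) If $\tau_\omega\ge C\epsilon_n$, there is $f^\circ\in\mathcal F$ with the following two properties.

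- Given noiseless data from $f^\circ$, with probability at least $1/2$ we have $\mathcal L(\hat f,f^\circ)\ge c\tau_\omega$ for all $\lambda>0$ at once.
- For each nonrandom $\lambda$, either $\mathbb E\|\hat f\|_n^2\ge c\tau_\omega$ when $f^*=0$ and the errors are $N(0,1)$, or $\mathbb E\mathcal L(\hat f,f^\circ)\ge c\tau_\omega$ when $f^*=f^\circ$ and the errors are $N(0,\sigma^2)$, for every $\sigma\le1/2$.

*Proof.* See Sections 6.4 and 6.5.

Call a sequence of meshes *rate-optimal* if some tuning gives risk at most $\epsilon_nL^{O(1)}$.

**Corollary 4.4** *(Refinement and Stabilization).* Let $M=\min_jm_j$.

(a) If $s\ge1$, all meshes with $M\ge1/\epsilon_n$ are rate-optimal for ordinary MBS.

(b) If $s<1$, ordinary MBS has risk at least $c$ whenever $M\ge n^{1/(1-s)}$.

(c) For every $s$, all meshes with $M\ge1/\epsilon_n$ are rate-optimal for stabilized MBS. If $s<1$, this fails when $\omega_n$ is reduced by any positive power of $n$.

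*Proof.* See Section 6.6.

### 4.1 Convergence Rates for Symmetric Penalties:

When $s<1$, the two constraints on the mesh can be incompatible.

**Corollary 4.5** *(Existence of an Optimal Mesh).* Suppose $R$ is invariant under permutations of the coordinates and has largest total order $q<p$. Then $s=q/p$. Put
$$\beta=\min\Big\{\max\Big(S(z),\ 2S(z)-\sum_jz_j\Big):\ z\in[0,1]^p,\ z_1=1\Big\}.$$
Up to logarithms, the smallest risk of ordinary MBS over all meshes is
$$\epsilon_n+n^{-\beta/(\beta+p-q)}.$$
A rate-optimal mesh exists if and only if $\beta\ge q\min\{1,\ 2(p-q)/p\}$. This holds if $R$ contains the pure partials of order $q$. It fails for $R_q$ whenever $2\le q\le p-1$.

*Proof.* See Section 6.6.

The table gives examples with $M$ bins per axis, ignoring logarithms. Stabilized MBS attains the minimax rate in every row.

| Penalty | Minimax rate | Best rate of ordinary MBS | Rate-optimal $M$ |
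|---|---|---|---|
| $R_2$, $p=2$ | $n^{-2/3}$ | $n^{-2/3}$ | $M\ge n^{2/3}$ |
| All second partials, $p=3$ | $n^{-4/7}$ | $n^{-4/7}$ | $n^{2/7}\le M\le n^{3/7}$ |
| Total variation, $p\ge2$ | $n^{-1/p}$ | $n^{-1/p}$ | $M=n^{1/p}$ |
| $R_2$, $p=3$ | $n^{-4/7}$ | $n^{-1/2}$ | none |
| $R_{p/2}$, $p\ge4$ even | $n^{-1/2}$ | $n^{-2/(p+2)}$ | none |

In the last row the minimax exponent does not depend on $p$, yet the best exponent of ordinary MBS tends to zero. Uneven spacing does not help.

**Proposition 4.6** *(Irregular Meshes).* Let $R=R_q$ with $q<p$, and fix any nonrandom partition of each axis into finitely many intervals. Minimize (1) over functions that are constant on the resulting cells. The penalty may be $P$, with derivatives read as measures, or any penalty within fixed constant factors of it. There is $f\in\mathcal F$ such that, given noiseless data from $f$, with probability at least $1/2$ every minimizer for every $\lambda>0$ has loss at least $cn^{-1/(p-q+1)}$.

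*Proof.* See Section 6.6.

## 5 Conclusion

When $s<1$, the mesh is part of the regularization. It must be fine enough to resolve $f^*$ and coarse enough to make spikes expensive, and sometimes no mesh does both. Stabilization assigns the second task to the penalty, after which the mesh can be refined freely.

Some questions remain. The logarithmic factors are not optimized, and we have treated only $L^1$ penalties. The lower bound $c\tau_\omega$ for data-driven tuning uses noiseless data. Theorem 4.3(c) gives a Gaussian counterpart, but we have not proved that bound in integrated loss for a single fixed nondegenerate error law.

---

**SUPPLEMENTAL MATERIALS**

## 6 Notation and Proofs

### 6.1 Elementary Facts

Write $\mu^{[\theta]}=(\mu_1^\theta,\dots,\mu_p^\theta)$ for $\theta>0$. Replacing $\mu$ by $\mu^{[\theta]}$ raises $N$, $W$ and $b$ to the power $\theta$. The definitions give
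$$W(\mu)\ge N(\mu)^s,\qquad\epsilon_n\ge n^{-\min(s,1)},\qquad\frac{N(\mu)}{W(\mu)}\le n\epsilon_n\ \text{ if }N(\mu)\le n.\tag{5}$$
For each $K\ge1$, some $\mu\ge\mathbf 1$ has $N(\mu)=K$ and $W(\mu)=K^s$. Indeed, take $\mu_j=K^{z_j}$ with $z$ attaining $s$.

Hierarchy has two consequences. First, $W(\mu)\ge\max_j\mu_j$. Second, if $\mu\ne\mathbf 1$, then $W(\mu)=\mu^r$ for some $r\in R$ supported in $\{j:\mu_j>1\}$.

Write $\|X\|_{(l)}=(\mathbb E|X|^l)^{1/l}$. For $l\in\{L,2L\}$ we use these standard bounds.

- The maximum of $Cn^p$ variables has $(l)$-norm at most $C$ times the largest individual norm.
- Under (4), $\|\sum_ic_i\xi_i\|_{(l)}\le C(l\sum_ic_i^2)^{1/2}$.
- A binomial variable $X$ has $\|X\|_{(l)}\le C(\mathbb EX+l)$.
- $\mathbb P(|X|>e^2\|X\|_{(L)})\le n^{-2}$.

A *run* is a set of consecutive nodes on one axis. For a polynomial $g$ of degree at most $\rho$ and a run $I$ on an axis with $m$ bins,
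$$g(d)^2\le C\operatorname{avg}_Ig^2.\tag{6}$$
This holds for $d\in I$. If $\#I$ exceeds the degree, it also holds for $d$ within a fixed multiple of $\#I/m$ from $I$. To see this, rescale $I$: the Gram matrices of the monomials are positive definite and converge to the Hilbert matrix as $\#I\to\infty$. For shorter runs and $d\in I$, (6) is trivial.

It follows that polynomials orthonormal for the average over $I$ are bounded at such points $d$. Hence the least squares fit on $I$, evaluated at $d$, has weights bounded by $C/\#I$.

### 6.2 Noise Inequality

**Step 1: one axis.** Consider an axis with $m$ bins, and put $A=\lfloor\log_2m\rfloor$ and $J=\lceil\log_2n\rceil$. For a node $d$ and $0\le a<A$, let $F_{a,d}v$ be the value at $d$ of a least squares polynomial of degree less than $\rho$, fitted to $v$ on the following run.

- If $a\le J$, use the nodes in the dyadic interval of length $2^{-a}$ containing $d$. Dyadic intervals are half-open, except that the last is closed.
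- If $a>J$, use the nodes at distance between $2^{-a}$ and $(\rho+1)2^{-a}$ from $d$, on the side of the farther endpoint. There are at least $\rho$ of them.

Set $F_{A,d}v=v(d)$, $F_{-1,d}=0$, and $\psi_{a,d}=F_{a,d}-F_{a-1,d}$. Then $v(d)=\sum_{a=0}^A\psi_{a,d}v$.

Let $I_{a,d}$ be the smallest run containing the nodes used by $\psi_{a,d}$. It lies within $C2^{-a}$ of $d$. For $J+2\le a<A$, it also lies at distance at least $2^{-a}$ from $d$. So, for fixed $d$, each node belongs to at most $CL$ of the runs $I_{a,d}$, however large $m$ is.

By (6), the weights of $\psi_{a,d}$ are bounded by $C2^a/m$. For $a\ge1$, this functional annihilates polynomials of degree less than $\rho$. We may therefore sum by parts $r\le\rho$ times without boundary terms. This writes $\psi_{a,d}v$ as a combination of values of $\Delta^rv$ on $I_{a,d}$, with weights bounded by $C2^{a(1-r)}/m$.

**Step 2: products.** Now let $a=(a_1,\dots,a_p)$ and $\mu_j=2^{a_j}\le m_j$. Define
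$$v_a(d)=\Big(\bigotimes_j\psi_{a_j,d_j}\Big)v,\qquad I_{a,d}=\prod_jI_{a_j,d_j},$$
so that $v=\sum_av_a$. Let $P_D(v;I)$ and $V_D(v;I)$ denote the penalties with their sums restricted to nodes in $I$.

For $a\ne0$, apply Step 1 in each coordinate. Use first an $r\in R$ that attains $W(\mu)$ and is supported where $a_j>0$, and then $r_j=1\{a_j>0\}$. This gives
$$|v_a(d)|\le C\min\Big\{\frac{N(\mu)}{W(\mu)}P_D(v;I_{a,d}),\ V_D(v;I_{a,d})\Big\}.\tag{7}$$
For fixed $a$, a node belongs to $I_{a,d}$ for at most $CN(m)/N(\mu)$ values of $d$. Summing over $d$ gives
$$\|v_a\|_1\le C\min\{P_D(v)/W(\mu),\ V_D(v)/N(\mu)\}.\tag{8}$$
The same count, without summation by parts, gives $\|v_a\|_1\le C\|v\|_1$ for every $a$, including $0$.

**Step 3: fine levels.** Let $v'$ be the sum of the $v_a$ with $\max_ja_j>J$. If $a_j>J$, then $m_j>n$. In coordinate $j$, both the pieces and the runs $I_{a_j,d_j}$ then have scale at most $C/n$.

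So every box in (7) that contributes to $\Omega v'(x_i)$ lies in
$$X_i=\{d\in D:\ \min_j|d_j-x_{ij}|\le C/n\}.$$
For each node used by $\Omega$, these boxes overlap at most $CL^p$ times. Hence
$$|\Omega v'(x_i)|\le CL^p\min\{n\tau(m)P_D(v;X_i),\ V_D(v;X_i)\}.$$

Cut the cube into $n$ equal slabs along each axis, and let $K$ be the largest number of design points in one of these $pn$ slabs. A node belongs to at most $CK$ of the sets $X_i$. Therefore
$$|\langle\xi,\Omega v'\rangle_n|\le CL^pK\max_i|\xi_i|\cdot\min\{\tau(m)P_D(v),\ V_D(v)/n\}.$$
We have $\|K\|_{(2L)}\le CL$ and $\|\max_i|\xi_i|\|_{(2L)}\le C\sqrt L$. So the factor before the minimum has $(L)$-norm at most $CL^{p+3/2}$.

**Step 4: coarse levels.** Suppose $\max_ja_j\le J$. On the nodes of each dyadic box with sides $1/\mu_j$, the function $v_a$ is a polynomial of degree at most $\rho$ in each variable. This includes the top level $A$ of an axis, where a dyadic interval holds at most two nodes.

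Expand $v_a=\sum_\varphi c_\varphi\varphi$ in polynomials orthonormal for the average over the nodes of each box, extended by zero. By (6), $|\varphi|\le C$ and
$$\sum_\varphi|c_\varphi|\le CN(\mu)\|v_a\|_1 .$$
Each $\Omega\varphi$ is bounded and supported on a set of volume at most $C/N(\mu)$. Conditioning on the design and using Section 6.1,
$$\|\langle\xi,\Omega\varphi\rangle_n\|_{(L)}\le CLn^{-1}\big(\sqrt{n/N(\mu)}+1\big).$$
There are at most $Cn^p$ functions $\varphi$ over all coarse levels. So there is one variable $Z'$, with $\|Z'\|_{(L)}\le CL$, such that
$$|\langle\xi,\Omega v_a\rangle_n|\le Z'\big(\sqrt{N(\mu)/n}+N(\mu)/n\big)\|v_a\|_1$$
for all $v$ and all coarse $a$. We bound the quantity multiplying $Z'$ in three cases.

- If $N(\mu)\le n\epsilon_n$, it is at most $C\sqrt{\epsilon_n}\|v\|_1$.
- If $n\epsilon_n<N(\mu)\le n$, then (5) and (8) bound it by $Cn^{-1/2}N(\mu)^{1/2-s}P_D(v)\le C\epsilon_nP_D(v)$. The maximum is at $N(\mu)=n\epsilon_n$ when $s\ge1/2$, and at $N(\mu)=n$ otherwise.
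- If $N(\mu)>n$, then (8) bounds it by $C\min\{\tau(m)P_D(v),\ V_D(v)/n\}$.

Summing over the at most $CL^p$ coarse levels and adding Step 3 proves Lemma 4.1. ∎

### 6.3 Approximation on the Mesh

By the definition of $\mathcal F$, we may assume that $f$ is smooth, with $|f|\le1$ and $P(f)\le1$.

In one variable, let $U_af=\sum_I\zeta_I\,\pi_If$, where $I$ ranges over dyadic intervals of length $2^{-a}$. Here $\pi_If$ is the $L^2(I)$ polynomial fit of degree less than $\rho$. The $\zeta_I$ form a smooth partition of unity on $[0,1]$, supported in the tripled intervals, with $|\zeta_I^{(i)}|\le C2^{ai}$ for $i\le\rho$. Put $U_{-1}=0$ and
$$f_a=\bigotimes_j(U_{a_j}-U_{a_j-1})f,\qquad\mu_j=2^{a_j}.$$

The functional $f\mapsto\{(U_a-U_{a-1})f\}^{(i)}(x)$ has a kernel bounded by $C2^{a(i+1)}$ and supported within $C2^{-a}$ of $x$. For $a\ge1$, the kernel annihilates polynomials of degree less than $\rho$.

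Integrate by parts as in (7). For $\alpha\le\rho\mathbf 1$ and $|x'_j-x_j|\le(k+2)/\mu_j$, we obtain
$$|\partial^\alpha f_a(x')|\le C\mu^\alpha G_a(x).\tag{9}$$
Here $G_0=1$ and, for $a\ne0$,
$$G_a(x)=\min\Big\{1,\ \frac{N(\mu)}{W(\mu)}\sum_{r\in R}\int_{\{y:\,|y_j-x_j|\le C/\mu_j\ \forall j\}}|\partial^rf(y)|\,dy\Big\}.$$
Fubini's theorem and the bound $G_a\le\min\{1,N(\mu)/W(\mu)\}$ give
$$\int G_a\le C/W(\mu),\qquad\int G_a^2\le Cb(\mu)\le CN(\mu)^{-s}.\tag{10}$$
So $\sum_af_a$ converges absolutely in $L^2$. Its partial sums over cubes of indices telescope, which shows that its sum is $f$.

Let $u^*$ be the restriction to $D$ of the sum of those $f_a$ with $\mu\le m$ and $N(\mu)\le n$. There are at most $CL^p$ indices with $N(\mu)\le n$, so $|u^*|\le CL^p$.

A normalized difference is an average of the corresponding derivative. Thus (9) and (10) give $\|\Delta^rf_a\|_1\le C\mu^r/W(\mu)$ for $\mu\le m$ and $r\le\rho\mathbf 1$. With (5), this yields
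$$P_D(u^*)\le CL^p,\qquad V_D(u^*)\le CL^pn\epsilon_n .$$

The error $\Omega u^*-f$ has three kinds of terms.

*Retained terms.* Since $k\ge\rho-1$, Taylor's formula on each piece and (9) give
$$\int(\Omega f_a-f_a)^2\le C\max_j(\mu_j/m_j)^{2\rho}\,b(\mu)\le CB(m).$$
For the last step, raising $\mu_j$ to $m_j$ multiplies $W$ by at most $(m_j/\mu_j)^\rho$ and does not decrease $N$.

*Omitted terms with $N(\mu)\le n$.* Here $\mu\not\le m$. Take the largest $\theta<1$ with $\mu^{[\theta]}\le m$. Then $b(\mu)\le b(\mu)^\theta=b(\mu^{[\theta]})\le B(m)$, so $\int f_a^2\le CB(m)$.

*Terms with $N(\mu)>n$.* By (10), their $L^2$ norms sum to at most $CL^{p-1}n^{-s/2}\le CL^{p-1}\sqrt{\epsilon_n}$.

The triangle inequality proves Lemma 4.2. ∎

### 6.4 Upper Bound

Put $\delta^2=L^{2p+6}\mathcal R$. Comparison with $u=0$ in (3) gives
$$\|\hat f-f^*\|_n\le1+2\|w\|_n.\tag{11}$$
Since also $\mathcal L\le1$, we may assume $\delta\le1$. Then $\tau_\omega=\min\{\tau(m),1/(n\omega)\}$, and the minimum in Lemma 4.1 is at most $\tau_\omega P_{D,\omega}(v)$.

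Let $H(t)=t^2$ for $|t|\le1$ and $H(t)=2|t|-1$ otherwise. Define
$$\Phi(v)=\int H(\Omega v)\,dQ+\lambda P_{D,\omega}(v),\qquad\mathcal V=\{v:\Phi(v)\le\delta^2\}.$$
Jensen's inequality and (2) give $\|v\|_1\le C\delta$ on $\mathcal V$. Also $\sqrt{\epsilon_n}\le\delta/L^{p+3}$. Lemma 4.1 therefore yields
$$\Big\|\sup_{v\in\mathcal V}|\langle\xi,\Omega v\rangle_n|\Big\|_{(L)}\le C\delta^2/L,\tag{12}$$
both for $\xi=w$ and for independent random signs $\xi$.

The function $H$ is 2-Lipschitz and $H(0)=0$. Let $Q_n$ be the empirical measure. The symmetrization and contraction inequalities (Ledoux and Talagrand, 1991, Lemma 6.3 and Theorem 4.12) give, for random signs $\xi$,
$$\Big\|\sup_{v\in\mathcal V}\Big|\int H(\Omega v)\,d(Q_n-Q)\Big|\Big\|_{(L)}\le8\Big\|\sup_{v\in\mathcal V}|\langle\xi,\Omega v\rangle_n|\Big\|_{(L)}\le C\delta^2/L.\tag{13}$$

Take $u^*$ from Lemma 4.2 and let $g=\Omega u^*-f^*$. Then $\lambda P_{D,\omega}(u^*)\le C\delta^2/L$. Since $|g|\le CL^p$, Bernstein's inequality gives
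$$\|g\|_n^2\le2\int g^2dQ+CL^{2p+1}/n\le C\delta^2/L$$
with probability at least $1-n^{-2}$. Work on the event where this holds and where the suprema in (12), with $\xi=w$, and on the left of (13) are at most $C\delta^2/L$. Its probability is at least $1-3n^{-2}$.

Suppose $v\in\mathcal V$ and the objective (3) is no larger at $u^*+v$ than at $u^*$. Expanding the squares gives
$$\tfrac12\|\Omega v\|_n^2+\lambda P_{D,\omega}(v)\le2\|g\|_n^2+2\lambda P_{D,\omega}(u^*)+2\langle w,\Omega v\rangle_n\le C\delta^2/L .$$
Since $H(t)\le t^2$, it follows that
$$\|\Omega v\|_n^2+\Phi(v)\le C\delta^2/L.\tag{14}$$

Let $\hat v=\hat u-u^*$. If $\Phi(\hat v)>\delta^2$, choose $v$ on the segment from $0$ to $\hat v$ with $\Phi(v)=\delta^2$. By convexity of the objective, (14) applies to $v$, which is impossible for $n\ge n_0$. Hence $\hat v\in\mathcal V$, and (14) holds for $\hat v$.

Now $\hat f-f^*=\Omega\hat v+g$ and $\min\{(\hat f-f^*)^2,1\}\le2H(\Omega\hat v)+2g^2$. So both losses are at most $C\delta^2$ on our event. By (11) and Cauchy–Schwarz, its complement contributes at most $C/n$ to the expectation. This proves Theorem 4.3(a). ∎

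### 6.5 Lower Bounds

Fix a nonzero smooth function $\phi$, compactly supported in $(0,1)$, with $0\le\phi\le1$. Given $\mu\ge\mathbf 1$, partition the cube into boxes with sides $1/\lceil2\mu_j\rceil$. A *bump* is a copy of $\phi^{\otimes p}$ rescaled to one box. Its squared $L^2$ norm is of order $1/N(\mu)$, and its penalty is at most $CW(\mu)/N(\mu)$.

#### 6.5.1 The Term $\epsilon_n$

Let $K=n\epsilon_n$ if $s\ge1/2$, and $K=n$ otherwise. Take $\mu$ with $N(\mu)=K$ and $W(\mu)=K^s$. Add $\lfloor n\epsilon_n\rfloor$ distinct bumps with amplitudes $\pm c_0\sqrt{K/n}$. Every such sum has penalty at most
$$Cc_0\sqrt{K/n}\;n\epsilon_nK^{s-1}=Cc_0,$$
so it belongs to $\mathcal F$ when $c_0$ is small.

Changing one sign moves the function by a squared distance of order $c_0^2/n$. With $N(0,1)$ errors, the corresponding Kullback–Leibler divergence is at most $Cc_0^2$. Assouad's lemma (Tsybakov, 2009, Theorem 2.12) says that, under a bounded divergence between neighbors, any procedure misses a fixed fraction of the signs in expectation at some vertex. Applied to the clipped estimator, it gives risk at least $c\epsilon_n$.

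#### 6.5.2 The Term $B(m)$

Let $\mu$ attain $B(m)$, with $\mu_j=m_j$, and abbreviate $N=N(\mu)$ and $W=W(\mu)$. Let $f$ be a sum of $\max(1,\lfloor N/W\rfloor)$ distinct bumps of amplitude $\gamma=c_0\min(1,N/W)$. For small $c_0$, $f\in\mathcal F$.

On a line parallel to axis $j$, each bump occupies half a bin. There, every $\Omega u$ is a polynomial of degree at most $k$. For any such polynomial $g$,
$$\int_0^1\min\{(\gamma\phi-g)^2,1\}\ge\gamma^2\int_0^1\min\{(\phi-g/\gamma)^2,1\}\ge c\gamma^2 .$$
The last inequality holds because a limit in measure of polynomials of degree at most $k$ is such a polynomial, and $\phi$ is not.

Apply this on each line, with the amplitude multiplied by the other factors of the bump, and integrate. For every $u$, we get
$$\mathcal L(\Omega u,f)\ge c\gamma^2\max(1,N/W)/N\ge cB(m).$$

#### 6.5.3 The Term $\tau_\omega$

Let $\eta\in(0,1)$ be a small constant chosen below, and put $\kappa=\eta\tau_\omega$. The constants in this subsection and the next do not depend on $\eta$. We may assume $\kappa\ge\epsilon_n$, since otherwise Section 6.5.1 suffices.

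Let $\mu$ attain $\tau(m)$. Since $\tau(m)>\epsilon_n$, (5) gives $N(\mu)>n$ and $W(\mu)\ge n^s\ge1/\kappa$. Choose $\theta\in(0,1]$ so that $\nu=\mu^{[\theta]}$ has $W(\nu)=1/\kappa$. Then
$$\nu\le\mu\le m,\qquad\kappa N(\nu)=\{n\tau(m)\}^\theta\ge1 .$$

**The signal.** Let $h_j$ be the least multiple of $(k+1)\bar k/m_j$ that is at least $1/\{4(\rho+1)\nu_j\}$. Then $h_j\asymp1/\nu_j$ and $(\rho+1)h_j\le1/2$.

Pack the cube with a grid of tiles with sides $(\rho+1)h_j$, starting at $0$ if $k\ge1$ and at $1/(2m_j)$ if $k=0$. The number of tiles is of order $N(\nu)$. Select a fraction $\kappa$ of them, rounding up. The number selected is of order $\kappa N(\nu)$.

In the first sub-box with sides $h_j$ of each selected tile, place a product of degree-$k$ B-splines of height one, with equally spaced knots spanning that sub-box. Let $f^\circ$ be a small constant times their sum.

Each product has penalty at most $CW(\nu)/N(\nu)$, with derivatives read as measures. So $f^\circ\in\mathcal F$ by mollification. The knots are piece boundaries, so $\Omega f^\circ=f^\circ$ almost everywhere. Moreover,
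$$\|\Delta^\alpha f^\circ\|_1\le C\kappa\nu^\alpha\qquad\text{for }\alpha\le(k+1)\mathbf 1.\tag{15}$$
To check (15), consider one factor. A difference of order $i\le k$ is $O(h_j^{-i})$ and is supported on $O(m_jh_j)$ nodes. The difference of order $k+1$ is $O(m_jh_j^{-k})$ and is supported on $O(1)$ nodes.

**A fit with small penalty misses the signal.** We claim that for some $c_1,c_2>0$,
$$P_D(u)\le c_1\quad\Longrightarrow\quad\mathcal L(\Omega u,f^\circ)\ge c_2\kappa.\tag{16}$$
Take $r\in R$ with $\nu^r=W(\nu)$, and let $\nabla^r$ be the unnormalized forward difference with steps $h_j$. A difference with step $h_j$ is $h_j$ times an average of translates of $\Delta_j$. Hence
$$\|\nabla^ru\|_1\le h^r\|\Delta^ru\|_1\le C\kappa P_D(u).$$

At least $c\kappa N(m)$ nodes have $f^\circ\ge c$. At each of them, the other points of the forward stencil lie in the same tile and outside the support, so $|\nabla^rf^\circ|\ge c$. For small $c_1$, Markov's inequality gives $|\nabla^r(u-f^\circ)|\ge c/2$ at half of these nodes. Their stencils are disjoint. Therefore $|u-f^\circ|\ge c'$ at no fewer than $c'\kappa N(m)$ nodes.

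On a piece containing such a node, the polynomial $\Omega u-f^\circ$ has modulus at least $c'/2$ on a fixed fraction of the volume. Each piece contains boundedly many nodes, which proves (16).

**Spikes fit the data cheaply.** Take a smooth partition of unity on $\mathbb R^p$ by translates of one compactly supported function, at scale $1/\mu_j$ in coordinate $j$. Let $\chi$ be the sum of the members whose supports meet a piece containing a design point. Put $u^1=\chi f^\circ$ on $D$. Since $\chi=1$ on those pieces, almost surely
$$\Omega u^1(x_i)=f^\circ(x_i)\quad\text{for all }i.$$

For a fixed node $d$ and $\alpha\le\rho\mathbf 1$, we have $|\Delta^\alpha\chi(d)|\le C\mu^\alpha$. This difference vanishes unless a design point is within $C/\mu_j$ of $d$ in every coordinate. So
$$\mathbb E|\Delta^\alpha\chi(d)|\le C\mu^\alpha n/N(\mu).$$
The discrete Leibniz rule, (15) and $\nu\le\mu$ give $\mathbb E\|\Delta^ru^1\|_1\le C\kappa n\mu^r/N(\mu)$ for $r\le\rho\mathbf 1$. Consequently,
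$$\mathbb EP_{D,\omega}(u^1)\le C\kappa\{1/\tau(m)+n\omega\}\le C\eta.\tag{17}$$

With noiseless data, comparison with $u^1$ gives $P_{D,\omega}(\hat u)\le P_{D,\omega}(u^1)$ for every $\lambda>0$. For small $\eta$, this is at most $c_1$ with probability at least $1/2$. Now (16) proves the first assertion of Theorem 4.3(c). Together with Sections 6.5.1 and 6.5.2, it also proves (b).

#### 6.5.4 Gaussian Errors

Let $\xi$ be standard Gaussian and set
$$T=\sup_v\big\{2\langle\xi,\Omega v\rangle_n-\|\Omega v\|_n^2-\lambda P_{D,\omega}(v)\big\}.$$
The supremum is attained by the solution of (3) for $y=\xi$. Differentiating along the ray through that solution shows that $T$ is the squared empirical norm of the fit. So if $\mathbb ET>\kappa$, the first alternative in (c) holds. Suppose that $\mathbb ET\le\kappa$.

Let $\chi_i$ be the cutoff built as above from $x_i$ alone, and test $v=\gamma\sum_i\xi_i\chi_i$ with $\gamma>0$. Independence and $N(\mu)>n$ give
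$$\mathbb E\langle\xi,\Omega v\rangle_n=\gamma,\qquad\mathbb E\|\Omega v\|_n^2\le C\gamma^2,\qquad\mathbb EP_{D,\omega}(v)\le C\gamma/\tau_\omega .$$
Thus $\eta\ge2\gamma-C\gamma^2-C\gamma\lambda/\tau_\omega$. Taking $\gamma=1/C$ and $\eta\le\gamma/2$ gives $\lambda\ge c\tau_\omega$.

Now let $y_i=f^\circ(x_i)+\sigma\xi_i$ and $v=\hat u-u^1$. Comparison with $u^1$, followed by the definition of $T$, gives
$$\|\Omega v\|_n^2+\lambda P_{D,\omega}(\hat u)\le\sigma\big\{T+\|\Omega v\|_n^2+\lambda P_{D,\omega}(v)\big\}+\lambda P_{D,\omega}(u^1).$$
For $\sigma\le1/2$, this implies $P_{D,\omega}(\hat u)\le3P_{D,\omega}(u^1)+T/\lambda$. By (17), the right side has expectation at most $C\eta$. For small $\eta$, Markov's inequality and (16) give the second alternative. ∎

### 6.6 Consequences for Particular Meshes

**Proof of Corollary 4.4.** Since $W(\mu)\ge\max_j\mu_j$, we have $B(m)\le1/M$. If $s\ge1$, then $W\ge N$ and $\tau(m)=1/n$, which gives (a).

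If $s<1$, take $\mu$ with $N(\mu)=M$ and $W(\mu)=M^s$. Then $\mu\le m$, so $\tau(m)\ge M^{1-s}/n$. This gives (b).

For (c), note that $\tau_{\omega_n}\le\epsilon_n$. If $s<1$ and $\omega\le\omega_n$, then $\tau_\omega=\min\{1,\epsilon_n\omega_n/\omega\}$ on all sufficiently fine meshes, and Theorem 4.3(b) applies. ∎

**Proof of Corollary 4.5.** The function $S$ is convex and symmetric, so its minimum on the simplex is $S(\mathbf 1/p)=q/p$.

If all $m_j=M$, substituting $\mu_j=M^{z_j}$ gives $B(m)=M^{-\beta}$. Also $\tau(m)=M^{p-q}/n$, because $N/W\le N^{1-s}$ with equality at $\mu=m$. For any mesh with $\min_jm_j=M$, restricting the maxima to $\mu\le M\mathbf 1$ shows that these two values are lower bounds.

Balancing them gives the stated risk. Comparing its exponent with $\min\{q/p,\ 2q/(2q+p)\}$ gives the criterion.

If $qe_1\in R$, then $S(z)\ge q$ whenever $z_1=1$, and $z=\mathbf 1$ shows that $\beta=q$. For $R_q$, we have $S(z)\ge1$ whenever $z_1=1$, and $z=e_1$ shows that $\beta=1$. When $2\le q\le p-1$, both $q$ and $2q(p-q)/p\ge2(p-1)/p$ exceed one, so the criterion fails. ∎

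**Proof of Proposition 4.6.** Let $t=\eta n^{-1/(p-q+1)}$ with $\eta\le1/3$ small. If some interval is longer than $t$, let $f$ be a unit step at its midpoint. Every function that is constant on cells then has loss at least $t/8$.

Otherwise, let $f=1\{x_1<t'\}$, where $t'\in[t,2t]$ is a partition point. Let $g$ be the indicator of the union of the cells in this slab that contain a design point. It fits the noiseless data exactly. Each cell has penalty at most $Ct^{p-q}$, so
$$\mathbb EP(g)\le Cnt^{p-q+1}=C\eta^{p-q+1}.$$
For small $\eta$, with probability at least $1/2$, every minimizer satisfies $P(\hat f)\le CP(g)\le1/4$.

On that event, $\hat f$ has variation at most $1/2$ on at least half of the lines parallel to the first axis. On each such line, either $\hat f\le3/4$ throughout or $\hat f\ge1/4$ throughout. Both the slab and its complement have width at least $t$, so the loss on that line is at least $t/16$. Hence $\mathcal L(\hat f,f)\ge t/32$. ∎
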